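# Permanent Markups in the Linear Stackelberg Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Stackelberg duopoly studied by Tarafdar (2010), the first mover's objective has a kink where the high-cost firm stops producing. We ask whether this kink still matters when $N$ more firms, with a common marginal cost $c$, move one at a time ahead of the duopoly. It can keep the price bounded away from $c$ for every $N$. For linear demand, constant marginal costs and any fixed list of followers, we prove a dichotomy. Either every positive markup eventually halves with each new leader, or in all sufficiently large markets the price converges to a single level above $c$. With Tarafdar's costs, 2 and 3, and with $c\ge0$, the second case occurs exactly when $c<2-\sqrt2$ or $5/2<c<3$. Followers whose costs are arbitrarily close to $c$ can sustain an arbitrarily large markup, if the market is large enough.

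## 1 Introduction

Sequential quantity competition is usually regarded as a fast route to the competitive outcome. When $N$ firms with marginal cost $c$ move one after another under the inverse demand $p=a-Q$, the markup is $(a-c)/2^N$. In the Cournot model it is $(a-c)/(N+1)$. The hierarchical model and its competitive limit are studied by Boyer and Moreaux [3], by Anderson and Engers [1], and recently by Badev, Pavlov and Zlatanov [2]. Robson [11] obtains limiting efficiency as the scale of each firm shrinks relative to demand. For unequal costs, Pal and Sarkar [10] solve the linear model when all firms are active. Hinnosaar [7] also allows unequal costs, assuming that all choices are interior.

Interiority is a poor assumption for studying the competitive limit with unequal costs, because a price near the lowest cost drives the other firms out. Tarafdar [12, Section 4.3] shows what exit does in the smallest case. In her duopoly the first firm has cost 2 and the second has cost 3. The exit of the second firm leaves the first with a Lipschitz but nondifferentiable objective, which she handles by directional first order conditions. We ask what becomes of this kink when backward induction is continued. *If many identical firms move ahead of the duopoly, do they compete the price down to their own cost?*

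They need not. All our results concern linear demand, constant marginal costs, no fixed costs, and pure subgame perfect equilibria.

1. For any fixed list of followers there are only two regimes (Theorem 5). In the first, any positive markup eventually halves with each added leader. In the second there is a threshold market size, above which the price converges to a level $p^*>c$ that does not depend on market size. The second regime occurs exactly when, for some number of leaders, the markup more than doubles at a jump of the equilibrium price.

2. For two followers with costs $c_1<c_2$, moving in that order, we determine the regime whenever $c\ge c_1-3(c_2-c_1)$ (Theorem 7). This covers all nonnegative $c$ for the costs in [12]. If $(c_1+c_2)/2<c<c_2$, then
$$p^*=c_2+\tfrac12\sqrt{(c_2-c)(c_2-c_1)}.$$
A permanent markup can also arise when both followers are less efficient than every leader. One follower is never enough.

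3. Followers with costs in $[c,c+\varepsilon]$ can make $p^*$ arbitrarily large, however small $\varepsilon$ is. At a fixed intercept $a\ge c+\varepsilon$, however, the limiting markup is at most $2\sqrt{\varepsilon(a-c)}$ (Theorem 8).

The mechanism is as follows. Limit pricing by one firm makes its predecessor's problem nonconcave, so the price jumps as a function of earlier output. Each earlier firm must then choose between staying on the high side of the jump and crossing it. Crossing provokes more output from the remaining leaders, so it becomes less attractive as their number grows. The outputs needed to keep successive leaders on the high side can have a finite sum.

Our method is closest to that of Hinnosaar [6], who solves sequential aggregative games by a differential recursion for inverted best responses, under conditions that validate the first order approach. Our recursion reduces to one of that kind when every firm's problem is smooth and concave. To treat the other cases we convexify at each stage. This is the ironing of Myerson [9] (see also Bulow and Roberts [4]), and our contribution is the analysis of its iteration. Existence of equilibrium in continuous games of perfect information is classical (Harris [5]), but we prove the version we need. From [12] we use only the model.

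Section 2 introduces the ironing operator. Section 3 solves the game and proves the dichotomy. Section 4 applies it to the duopoly and to nearly identical firms. Two proofs are in the Appendix.

## 2 Mathematical Preliminaries

### 2.1 Convex Minorants

Let $H$ be a finite lower semicontinuous function on $[c,r]$ or $[c,\infty)$. In the second case assume $H(p)/p\to\infty$. Its *minorant* $G$ is the greatest convex function below it. A *contact point* is a point where $G=H$.

The following facts are standard (see [8, Chapter X]). The function $G$ is continuous. The contact set is closed, contains the endpoints of the domain, and is unbounded if the domain is. On each component of its complement, $G$ is affine. Conversely, a convex function below $H$ that is made up of parts of the graph of $H$ and chords of $H$ equals $G$. We use three consequences.

* **(C1)** If $H$ is strictly above its chord over $[u,r]$ throughout $(u,r)$, then $G$ is affine on $[u,r]$.
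* **(C2)** If $u<r$ are contact points, then on $[u,r]$ the function $G$ is the minorant of $H|_{[u,r]}$. In particular $G=H$ there if $H$ is convex there.
* **(C3)** Cut the domain into finitely many closed intervals. If the slopes of the separate minorants do not fall across the cuts, these minorants join to form $G$.

### 2.2 Schedules and Ironing

A *schedule* is a nondecreasing, left continuous function $X:\mathbf R\to\mathbf R$ with finitely many affine pieces and positive slope on the two unbounded pieces. We write $X(p+)$ for its right limit. A *flat* of $X$ is an interval $(u,r]$, not necessarily maximal, on which $X$ is constant. In the game, $X(p)$ will be the least demand intercept at which a price of at least $p$ can be sustained. Flats therefore correspond to jumps of the price.

Given $c$, let $G$ be the minorant of $H(p)=(p-c)X(p)$ on $[c,\infty)$. With $G'_-$ denoting the left derivative, define
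$$T_cX(p)=\begin{cases}X(p),&p\le c,\\ G'_-(p),&p>c.\end{cases}\tag{2.2.1}$$
This operator commutes with adding a constant to $X$.

**Lemma 1** *Let $X$ be a schedule and $\tilde X=T_cX$.*

*(i) $\tilde X$ is a schedule, $\tilde X\ge X$, and $\tilde X(c+)=X(c+)$.*

*(ii) Every flat $(u,r]$ of $X$ with $u\ge c$ is a flat of $\tilde X$, and*
$$\tilde X(r)-X(c+)\le\frac{r-c}{r-u}\,\big(X(r)-X(c+)\big).$$

*(iii) If $c\le u<p$, then $\tilde X(p)\ge\inf_{v\ge p}\dfrac{H(v)-H(u)}{v-u}$.*

**Proof.** Appendix. ■

The next lemma describes how a jump of $X$ is ironed.

**Lemma 2** *Let $c<r<r'\le\infty$. Suppose $X(p)=\ell(\max\{p,\rho\})$ on $(r,r']$, where $\rho\ge r$, $\ell$ is affine with slope $M>0$, and $X(r)\le\ell(r)$. Put*
$$\tilde\ell(p)=\ell(p)+M(p-c),\qquad \tilde\rho=r+\sqrt{(r-c)\big(\ell(r)-X(r)\big)/M}.$$
*If $\rho\le\tilde\rho\le r'$, then the minorant of $H$ on $[r,r']$ has left derivative $\tilde\ell(\max\{p,\tilde\rho\})$, and $T_cX$ is constant on $(r,\tilde\rho]$.*

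**Proof.** Let $F(p)=(p-c)\ell(p)$, so that $F'=\tilde\ell$. On $(r,r']$ we have $H\ge F$, with equality for $p\ge\rho$. The tangent to $F$ at $\tilde\rho$ is $F(p)-M(p-\tilde\rho)^2$, and it passes through $(r,H(r))$. The minorant on $[r,r']$ is therefore this tangent up to $\tilde\rho$, and $F$ afterwards. The last assertion follows from (C1). ■

## 3 Backward Induction and the Competitive Limit

We maintain the following assumptions.

**Assumption 1:** Finitely many firms choose quantities $q_i\ge0$ one at a time, each observing all earlier choices. The price is $p=a-\sum_iq_i$, and a firm with marginal cost $d_i$ earns $(p-d_i)q_i$.

**Assumption 2:** The first $N$ firms, the *leaders*, have the same cost $c$. The remaining firms, the *followers*, have costs and an order of moves that do not depend on $N$.

As in [12], inverse demand is not truncated at zero. *Equilibrium* means subgame perfect equilibrium in pure strategies. No rule for breaking ties is imposed.

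### 3.1 Equilibrium Prices

**Proposition 3** *Under Assumption 1, let the costs in order of moves be $d_1,\dots,d_m$. Let $X=T_{d_1}\cdots T_{d_m}I$, where $I(p)=p$. For every $a$, every equilibrium price satisfies*
$$X(p)\le a\le X(p+),\tag{3.1.1}$$
*and there is an equilibrium with price $P(a)=\max\{p:X(p)\le a\}$. In particular, the equilibrium price is unique for all but finitely many $a$.*

**Proof.** With no firms, $p=a$. Suppose the result holds, at all intercepts, for a game with schedule $X$. Add a first mover with cost $c$, and put $\tilde X=T_cX$. This firm chooses the intercept $y=a-q\le a$ that it leaves to the others. Set
$$W=\max_{p\ge c}\,(p-c)\big(a-X(p)\big).$$
In any equilibrium the firm earns at least $W$. Indeed, it can earn zero. Also, if $p'>c$ and $X(p')<y<a$, then (3.1.1) forces a continuation price of at least $p'$, and $y$ can be taken arbitrarily close to $X(p')$.

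Suppose $a>X(c+)$, so that $W>0$. An equilibrium outcome $(y,p)$ then has $p>c$ and
$$W\le(p-c)(a-y)\le(p-c)\big(a-X(p)\big)\le W.$$
Thus $y=X(p)$, and the line of slope $a$ through $(p,H(p))$ lies below $H$. Hence $a\in\partial G(p)=[\tilde X(p),\tilde X(p+)]$.

For existence, let $p=\max\{p':\tilde X(p')\le a\}>c$. This is a contact point, since otherwise $\tilde X$ would be constant near $p$. As $a\in\partial G(p)$, it attains $W$. Let the other firms play the equilibrium with price $P(y)$ after each $y$. No choice then earns more than $W$, while $y=X(p)$ earns at least $W$ because $P(y)\ge p$. So this choice is optimal and $P(y)=p$.

Suppose instead that $a\le X(c+)$. If the firm chooses $y=a$, then (3.1.1) holds for $X$. If it chooses $y<a$, nonnegative profit requires $p\ge c$, while $X(p)\le y<X(c+)$ requires $p\le c$. Thus $p=c$, and again (3.1.1) holds for $X$.

Now any $p$ with $X(p)\le a$ satisfies $\tilde X(p)=X(p)$. This is immediate if $p\le c$. Otherwise $(c,p]$ is a flat and Lemma 1 applies. Since $\tilde X\ge X$, we obtain (3.1.1) for $\tilde X$, and also $P(a)=\max\{p:\tilde X(p)\le a\}$. Producing zero is optimal against $P$, because $P(y)\le c$ for $y<a$. ■

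### 3.2 The Two Regimes

Let $X_0$ be the schedule of the followers, and put $X_n=T_c^nX_0$ and $a_0=X_0(c+)$. If $a<a_0$, the followers alone bring the price to $c$ or below, so we consider $a>a_0$. Choose a unit $\theta>0$ and write
$$Y_n(t)=\frac{X_n(c+\theta t)-a_0}{\theta}\quad(t>0),\qquad Y_n(0)=0.\tag{3.2.1}$$
Then $Y_{n+1}$ is the left derivative of the minorant $G_n$ of $H_n(t)=tY_n(t)$. Lemmas 1 and 2 apply to $Y_n$ with cost zero.

There are $s\ge0$ and $b>0$ with $Y_0(t)=st$ on $[0,b]$. The regime depends on whether this first piece is ever ironed.

**Lemma 4** *Let $s>0$. Then $Y_n(b)\le2^nsb$ for all $n$. Moreover, either*
$$Y_n(t)=2^nst\quad\text{on }[0,b]\text{ for all }n,\tag{3.2.2}$$
*or $\sup_nY_n(r)<\infty$ for some $r>b$.*

**Proof.** Suppose $Y_n(t)=\sigma t$ on $[0,w]$, with $\sigma,w>0$. By (C2), the contact points in $[0,w]$ form an interval $[0,u]$. If $u=w$, then $Y_{n+1}(t)=2\sigma t$ on $[0,w]$.

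If $u<w$, the next contact point is some $v>w$. We have $u>0$, for otherwise $G_n$ would have slope $Y_n(0+)=0$ on $[0,v]$, whereas $H_n(v)>0$. The convex function $G_n$ touches $\sigma t^2$ from below at $u$, so it is differentiable there. Therefore
$$Y_{n+1}(t)=2\sigma\min\{t,u\}\quad\text{on }[0,v].$$

Apply this with $w=b$. If (3.2.2) fails for the first time at $n=k$, there are $0<u_k<b<r$ such that, for $n=k$,
$$Y_n(t)=2^ns\min\{t,u_n\}\quad\text{on }[0,r].\tag{3.2.3}$$

This form persists. The function $H_n$ has a concave kink at $u_n$, so $u_n$ is not a contact point. The argument above, with $w=u_n$, gives $0<u_{n+1}<u_n$ and a flat extending from $u_{n+1}$ past $u_n$. It overlaps $(u_n,r]$, which remains a flat by Lemma 1. So (3.2.3) holds for $n+1$.

The inequality $G_n(r)\le H_n(r)$ now reads $2u_{n+1}r-u_{n+1}^2\le u_nr$, that is,
$$1-\frac{u_{n+1}}r\ge\sqrt{1-\frac{u_n}r}.\tag{3.2.4}$$
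Hence, for $n\ge k$,
$$Y_n(r)=2^nsu_n\le2^nsr\Big(1-(1-u_k/r)^{2^{k-n}}\Big)\le2^ksr\ln\frac r{r-u_k}.$$
The bound on $Y_n(b)$ is clear in both cases. ■

**Theorem 5** *Under Assumptions 1–2, let $p_N(a)$ be any equilibrium price with $N$ leaders. Exactly one of the following holds.*

*(A) (Competitive regime.) We have $s>0$, and for every $a>a_0$ and all large $N$,*
$$p_N(a)=c+\frac{a-a_0}{2^Ns}.$$

*(B) (Permanent markup.) There are finite numbers $p^*>c$ and $a^*\ge a_0$ with these properties. If $a_0<a<a^*$, then $p_N(a)\to c$. If $a>a^*$, then $p_N(a)\ge p^*$ for all $N$, and $p_N(a)\to p^*$.*

*Regime (B) holds if and only if some $X_n$ has a flat $(u,r]$ with $u\ge c$ and*
$$r-c>2(u-c).\tag{3.2.5}$$

**Proof.** The regimes are clearly exclusive. If $s>0$ and (3.2.2) holds, Proposition 3 gives (A). We show that (B) holds otherwise.

By Lemma 1, $Y_n$ increases to a limit $Y_\infty$ with values in $[0,\infty]$. Put
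$$t^*=\sup\{t:Y_\infty(t)<\infty\}.$$
If $s>0$, Lemma 4 gives $t^*>b$. If $s=0$, Lemma 1(ii) gives $Y_n(b)=0$ for all $n$, so $t^*\ge b$.

We claim that $Y_\infty$ is constant on $(0,t^*)$. Take $0<t_1<t_2<t^*$, put $L=Y_\infty(t_2)$, and choose $V>t_2$ with $Y_0(V)\ge L+1$. Lemma 1(iii), with the cases $v\ge V$ and $v<V$ treated separately, gives
$$\begin{aligned}Y_{n+1}(t_2)&\ge\inf_{v\ge t_2}\Big[Y_n(v)+\frac{t_1}{v-t_1}\big(Y_n(v)-Y_n(t_1)\big)\Big]\\&\ge\min\Big\{L+1,\;Y_n(t_2)+\frac{t_1}V\big(Y_n(t_2)-Y_n(t_1)\big)\Big\}.\end{aligned}$$
Letting $n\to\infty$ forces $Y_\infty(t_1)=L$.

Call the constant $y^*$. Since $Y_\infty\ge Y_0$ and $Y_0$ is unbounded, $t^*$ is finite. Put $p^*=c+\theta t^*$ and $a^*=a_0+\theta y^*$. Then $X_n\uparrow a^*$ on $(c,p^*)$ and $X_n\uparrow\infty$ on $(p^*,\infty)$. With (3.1.1), this is (B).

Now suppose a flat satisfies (3.2.5). By Lemma 1(ii), its height above $a_0$ grows at each later step by a factor of at most $(r-c)/(r-u)<2$. As $Y_n$ is nondecreasing, (3.2.2) with $s>0$ is impossible. So (B) holds.

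Conversely, assume (B). If $s=0$, the first piece of $X_0$ above $c$ is such a flat. If $s>0$, then (3.2.3) supplies one, because $u_n\to0$. ■

A long flat may appear only after two shorter ones have merged. The next lemma detects this in advance.

**Lemma 6** *Let $Y_0(t)=st$ on $[0,1]$ with $s>0$. Let $1<\gamma<2$ and $R>\max\{2,\gamma^2\}$. Suppose that for some $k$,*
$$Y_k(\gamma)>\frac{2^ks}{2-\gamma},$$
*and that $(1,\gamma]$ and $(\gamma,R]$ are flats of $Y_{k+1}$. Then (B) holds, and $p^*\ge c+\theta R$.*

**Proof.** Both flats persist. Suppose $\gamma$ is a contact point of $H_n$ for every $n\ge k$. Since $G_n(1)\le Y_n(1)\le2^ns$,
$$Y_{n+1}(\gamma)=\frac{G_n(\gamma)-G_n(1)}{\gamma-1}\ge\frac{\gamma Y_n(\gamma)-2^ns}{\gamma-1}.$$
The positive difference $Y_n(\gamma)-2^ns/(2-\gamma)$ therefore grows by a factor of at least $\gamma/(\gamma-1)$ at each step. For $n>k$, however, $Y_n(R)$ grows by a factor of at most $R/(R-\gamma)$. This factor is smaller because $R>\gamma^2$, which contradicts $Y_n(\gamma)\le Y_n(R)$.

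So at some step $\gamma$ is not a contact point, and from then on $(1,R]$ is a flat. As $R>2$, regime (B) holds. Lemma 4 gives $t^*>1$, and hence $t^*\ge R$. ■

## 4 Applications

### 4.1 Leaders Ahead of a Stackelberg Duopoly

Let there be two followers, with costs $c_1<c_2$ in order of moves. Here no ironing is needed to compute $X_0=T_{c_1}T_{c_2}I$:
$$X_0(p)=\begin{cases}p,&p\le c_1,\\2p-c_1,&c_1<p\le c_2,\\4p-2c_1-c_2,&p>c_2.\end{cases}\tag{4.1.1}$$
The jump at $c_2$ is the range of intercepts at which the first follower's optimum is at the kink of its objective. The duopoly price itself is a Lipschitz function of $a$.

**Theorem 7** *Under Assumptions 1–2, a single follower always gives regime (A). For two followers as above, let $\Delta=c_2-c_1$ and assume $c\ge c_1-3\Delta$.*

*(i) If $c<c_1-\sqrt2\,\Delta$, then (B) holds and $p^*>c_2$.*

*(ii) If $(c_1+c_2)/2<c<c_2$, then (B) holds with*
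$$p^*=c_2+\tfrac12\sqrt{(c_2-c)\Delta}.$$
*For each $a>a^*$, every equilibrium price equals $p^*$ once $N$ is large.*

*(iii) For all other $c\ge c_1-3\Delta$, regime (A) holds.*

**Proof.** If $c\ge c_2$, then $Y_0(t)=4t$ for all $t>0$, and (A) holds. Three cases remain.

*Case 1: $c<c_1$.* Take $\theta=c_1-c$ and $\gamma=1+\Delta/\theta$, so that $\gamma\ge4/3$. Define nondecreasing sequences by $\sigma_0=1$, $\rho_0=\gamma$, and
$$\sigma_{n+1}=1+\sqrt{\tfrac12-2^{-n-1}},\qquad \rho_{n+1}=\gamma\Big(1+\sqrt{\tfrac12-(1+\gamma^{-1})2^{-n-2}}\Big).$$
As long as $\sigma_n\le\gamma$, we have
$$Y_n(t)=\begin{cases}2^nt,&0\le t\le1,\\2^{n+1}\max\{t,\sigma_n\}-1,&1<t\le\gamma,\\2^{n+2}\max\{t,\rho_n\}-\gamma-2,&t>\gamma.\end{cases}\tag{4.1.2}$$
For $n=0$ this is (4.1.1). For the induction step, apply Lemma 2 on $[1,\gamma]$ and on $[\gamma,\infty)$. The displayed function is nondecreasing, so (C3) joins the pieces.

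If $c\ge c_1-\sqrt2\Delta$, then $\gamma\ge1+1/\sqrt2>\sigma_n$ for all $n$. Thus (4.1.2) holds forever, which gives (A). The same computation without the third piece treats a single follower with cost above $c$. A single follower with cost at most $c$ gives $Y_0(t)=2t$, and again (A).

If $c<c_1-\sqrt2\Delta$, there is a last $k$ with $\sigma_k\le\gamma$. We have $k\ge1$ because $\sigma_1=1$, and
$$(\gamma-1)^2<\tfrac12-2^{-k-1}.\tag{4.1.3}$$
We verify the hypotheses of Lemma 6 with $s=1$ and $R=\rho_{k+1}$.

By Lemma 2, $(\gamma,R]$ is a flat of $Y_{k+1}$. On $(1,\gamma]$ we have $H_k(t)\ge t(2^{k+1}t-1)$, with equality at $\gamma$. The slope from $(1,H_k(1))$ to this parabola strictly decreases until the tangency point $\sigma_{k+1}>\gamma$. So $H_k$ is strictly above its chord over $[1,\gamma]$. By (C1), $(1,\gamma]$ is also a flat of $Y_{k+1}$.

Next, $R/\gamma>\sigma_{k+1}>\gamma$, and
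$$R\ge\rho_2=\gamma+\sqrt{\gamma(3\gamma-1)/8}\ge\tfrac43+\tfrac1{\sqrt2}>2.$$
Finally, by (4.1.3),
$$(2-\gamma)Y_k(\gamma)-2^k=2^k\big(1-2(\gamma-1)^2\big)-(2-\gamma)>\gamma-1>0.$$
Lemma 6 gives (B), with $p^*\ge c+\theta R>c_2$.

*Case 2: $c_1\le c\le(c_1+c_2)/2$.* Take $\theta=c_2-c$, and put
$$\beta=(2c-c_1-c_2)/\theta,\qquad\ell_n(t)=2^{n+2}t+\beta.$$
Then $Y_0(t)=2t$ on $[0,1]$ and $Y_0=\ell_0$ on $(1,\infty)$. Since $-1\le\beta\le0$, the sequence
$$\rho_0=1,\qquad\rho_{n+1}=1+\sqrt{\tfrac12+\beta2^{-n-2}}$$
is nondecreasing. By Lemma 2 and (C3), for every $n$ the function $Y_n$ equals $2^{n+1}t$ on $[0,1]$ and $\ell_n(\max\{t,\rho_n\})$ on $(1,\infty)$. So (A) holds.

*Case 3: $(c_1+c_2)/2<c<c_2$.* Keep $\theta$, $\beta$ and $\ell_n$ from Case 2. Now $\beta>0$. The first step is as before. It creates a flat $(1,r]$ of height $y_1$, where
$$r=1+\tfrac12\sqrt{2+\beta},\qquad y_1=8r+\beta=4r^2+2.$$
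Define
$$\Psi(y,\sigma)=\max_{0\le v\le1}\frac{ry-\sigma v^2}{r-v},\qquad y_{n+1}=\Psi(y_n,2^{n+1}).\tag{4.1.4}$$
The function $\Psi$ is positively homogeneous, and it is increasing and convex in $y$. It satisfies $\Psi(0,\sigma)=0$, $\Psi(y,\sigma)\ge y$, and $\Psi(y-\beta,\sigma)\le\Psi(y,\sigma)-\beta$.

The derivative of the quotient in $v$ has the sign of $ry-2\sigma rv+\sigma v^2$. As $y_1>8$, the maximum defining $y_2$ is at $v=1$, and
$$2y_1-y_2=\frac{(r-2)y_1+4}{r-1}=\frac{r\beta}{r-1}>\beta.$$
If $y_n\le2y_{n-1}-\beta$, then $y_{n+1}\le\Psi(2y_{n-1},2^{n+1})-\beta=2y_n-\beta$. So $y_{n+1}\le2y_n-\beta$ for all $n\ge1$. Since $\ell_{n+1}(r)=2\ell_n(r)-\beta$, the numbers
$$\delta_n=\big(\ell_n(r)-y_n\big)/2^{n+2}$$
are nondecreasing, with $\delta_1=0$. Put $\rho_1=r$ and $\rho_{n+1}=r+\sqrt{r\delta_n}$. We claim that for $n\ge1$,
$$Y_n(t)=\begin{cases}\min\{2^{n+1}t,y_n\},&0\le t\le1,\\y_n,&1<t\le r,\\\ell_n(\max\{t,\rho_n\}),&t>r.\end{cases}\tag{4.1.5}$$

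This holds for $n=1$. Assume it for $n$, put $\sigma=2^{n+1}$, and let $v$ attain the maximum in (4.1.4). The first order condition gives $v>0$ and $y_{n+1}\ge2\sigma v$, with equality if $v<1$.

Consider the line of slope $y_{n+1}$ through $(r,ry_n)$. It lies below $\sigma t^2$ on $[0,1]$, with equality at $v$. It also lies below $ty_n$ on $[0,r]$, because $y_{n+1}\ge y_n$. In particular $\sigma v\le y_n$, so $H_n(t)=\sigma t^2$ on $[0,v]$. The minorant of $H_n$ on $[0,r]$ is therefore this parabola up to $v$, followed by the line. Lemma 2 gives the minorant on $[r,\infty)$. The two join by (C3), since $\delta_{n+1}\ge0$. This proves (4.1.5).

Now $z_n=y_n/2^{n+1}$ satisfies $z_{n+1}=\Psi(z_n,1)/2$, and $\kappa=z_2/z_1<1$. Convexity and $\Psi(0,1)=0$ give $\Psi(z,1)/2\le\kappa z$ on $[0,z_1]$. Hence $z_n\to0$, and (3.2.2) fails. By Lemma 4 and (4.1.5), $y_n$ is bounded. On the other hand, $Y_n(r+)\ge\ell_n(r)\to\infty$. Thus $t^*=r$.

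For $a>a^*$ and large $N$ we have $X_N(p^*)<a<X_N(p^*+)$, so $p^*$ is the only equilibrium price. Since $2+\beta=\Delta/\theta$, the number $p^*=c+\theta r$ is as stated. ■

**Example:** Take $c_1=2$ and $c_2=3$, as in [12]. For $c\ge0$, regime (B) holds exactly when
$$c\in[0,\,2-\sqrt2)\cup(5/2,\,3).$$
In these cases $a^*>X_0(3+)=5$, so the market must be larger than the one in [12], where $a=5$.

Let $c=0$. Then $\gamma=3/2$ and $k=2$ in Case 1, so $p^*\ge3+\sqrt{57}/4>4.88$. The leaders alone would sell at the price $a/2^N$. When $a>a^*$, adding two less efficient competitors at the end keeps the price above $4.88$ for every $N$.

Let $c=11/4$. Then $\beta=r=2$ and $p^*=13/4$. Recursion (4.1.4) gives $y_n=2^n(10-n)$ for $1\le n\le8$. Thus $Y_8(t)=512\min\{t,1\}$ on $[0,2]$. From then on (3.2.4) holds with equality, because $r$ is a contact point. So $y^*=1024\ln2$, and
$$a^*=\tfrac72+256\ln2\approx180.95.$$
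At $a=200$ the price is exactly $13/4$ for every $N\ge7$. The first leader leaves the intercept $X_{N-1}(p^*)$, so its output tends to $200-a^*$. The second leader's output tends to zero. The two followers produce $5/2$ and $1/4$, however many leaders precede them.

### 4.2 Nearly Identical Firms

The markup in Theorem 7(ii) is smaller than the cost difference $\Delta$. With more followers, the spread of costs alone puts no bound on the markup.

**Theorem 8** *Let Assumptions 1–2 hold, and fix $c$ and $\varepsilon>0$.*

*(i) For every $B>0$ there is a finite list of followers with costs in $[c,c+\varepsilon]$ for which (B) holds with $p^*\ge c+B$.*

*(ii) Suppose all costs lie in $[c,c+\varepsilon]$, $a\ge c+\varepsilon$, and there are at least $1+\frac12\log_2\frac{a-c}{\varepsilon}$ firms. Then every equilibrium price is at most $c+2\sqrt{\varepsilon(a-c)}$.*

**Proof.** Part (i) is proved in the Appendix. For (ii), translate so that $c=0$, and let $X^n$ be the schedule of the last $n$ firms. We claim that on $(2^n\varepsilon,\infty)$ it equals an affine function $\ell_n$ of slope $2^n$, with
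$$2^n(p-\varepsilon)\le\ell_n(p)\le2^np.$$
This is clear for $n=0$. Add a firm with cost $e\in[0,\varepsilon]$, and put $F(p)=(p-e)\ell_n(p)$. For $v\ge2^{n+1}\varepsilon$, consider the tangent $F(p)-2^n(p-v)^2$. It lies below $H=F$ on $(2^n\varepsilon,\infty)$. On $[e,2^n\varepsilon]$ it is at most $2^n(p^2-(v-p)^2)\le0$, while $H\ge0$ because $X^n(p)\ge p$. So every such $v$ is a contact point, and the claim follows with $\ell_{n+1}=F'$.

By Lemma 1(i) and Proposition 3, an equilibrium price satisfies $X^n(p)\le a$. Hence $p\le\max\{2^n\varepsilon,\ \varepsilon+2^{-n}a\}$. Choose $n$ with $\sqrt{a/\varepsilon}\le2^n<2\sqrt{a/\varepsilon}$. ■

We do not know whether the exponent $1/2$ in (ii) is best possible. We have also not classified duopolies with $c<c_1-3\Delta$ or $c_1\ge c_2$, although Theorem 5 applies to them.

## 5 Appendix

**Proof of Lemma 1.** (iii) Let $v$ be the first contact point with $v\ge p$. Then
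$$G'_-(p)=G'_-(v)\ge\frac{G(v)-G(u)}{v-u}\ge\frac{H(v)-H(u)}{v-u}.$$

(i) Taking $u=c$ in (iii) gives $\tilde X\ge X$. The inequalities
$$(p-c)X(c+)\le G(p)\le(p-c)X(p)\tag{5.0.1}$$
give $\tilde X(c+)=X(c+)$. Thus $\tilde X$ is nondecreasing and left continuous. On each piece of $X$ the function $H$ is convex, so by (C2) the contact points in that piece form an interval, possibly empty. The contact set is therefore a finite union of intervals, one of which is unbounded. So $G$ has finitely many quadratic or affine pieces and equals $H$ for large $p$. Hence $\tilde X$ is a schedule.

(ii) The function $H$ is affine on $(u,r]$. If $(u,r)$ contains a contact point, the convex function $G-H\le0$ has an interior maximum and so vanishes on $(u,r)$. Otherwise $(u,r)$ lies in one component of $\{G<H\}$. In both cases $G$ is affine on $[u,r]$. Bounding its slope by (5.0.1) gives the inequality. ■

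**Proof of Theorem 8(i).** Equilibria are preserved when costs, prices and the intercept undergo a common increasing affine map and quantities are rescaled accordingly. It therefore suffices to take $c=-8$, use costs in $[-8,0]$, and make $p^*$ arbitrarily large. We build the list of followers backwards from the last mover. We first create many adjacent flats, and then merge them from right to left.

*Step 1: the base.* By (4.1.1) and Lemma 2, the schedule $T_{-8}T_{-8}T_{-2}I$ equals
$$4p+24\ \text{ on }[-8,-2],\qquad58\ \text{ on }(-2,1],\qquad8p+50\ \text{ on }[1,\infty).\tag{5.0.2}$$
All further followers will have costs in $(-2,0)$. By Lemma 1 they do not change the schedule on $(-\infty,1]$. In Steps 2–4 we subtract 58 from all schedules.

*Step 2: ladders.* A *$k$-ladder* is a schedule with points $1=r_1<\dots<r_{k+1}$ that equals

* $x_0=0$ on $(-2,1]$,
* a constant $x_j>0$ on $(r_j,r_{j+1}]$, for $1\le j\le k$,
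* an affine function $\ell$, of slope $M>0$, on $[r_{k+1},\infty)$.

In particular $x_k=\ell(r_{k+1})$. The base is a $0$-ladder with $\ell(p)=8(p-1)$.

For a cost $e\in(-2,0)$, put $\lambda_0=1$ and $\lambda_j=(r_{j+1}-e)/(r_{j+1}-r_j)$. Suppose that for some $\kappa\in(0,1)$ and $m\le k$,
$$x_{j-1}\le\kappa x_j,\qquad(1-\kappa)\lambda_j>\lambda_{j-1}\qquad(1\le j\le m).\tag{5.0.3}$$
The chord of $H$ over $[r_j,r_{j+1}]$ lies below $H$. Its slope is $x_j'=\lambda_jx_j-(\lambda_j-1)x_{j-1}$, so
$$(1-\kappa)\lambda_jx_j\le x_j'\le\lambda_jx_j,\qquad\frac{x'_{j-1}}{x'_j}\le\frac{\lambda_{j-1}}{(1-\kappa)\lambda_j}\cdot\frac{x_{j-1}}{x_j},\tag{5.0.4}$$
where $x_0'=0$. These slopes increase with $j$. The chords, together with the zero segment over $[e,1]$, thus form the minorant of $H$ on $[e,r_{m+1}]$. The new heights again satisfy (5.0.3), so the computation can be repeated.

*Step 3: building a long ladder.* For $j\ge1$ set
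$$e_j=-3\cdot2^{-j},\qquad\bar r_j=2^j-2^{1-j},\qquad w_j=\bar r_{j+1}-\bar r_j=2^j+2^{-j}.$$
Then $\bar r_{j+1}=2\bar r_j-e_j=2w_j+e_j$. At the points $\bar r_j$, the factors $\lambda_j$ take the values
$$\bar\lambda_j(e)=2+\frac{e_j-e}{w_j}.\tag{5.0.5}$$

We claim that for each $k\ge1$ there is a sequence of lists of followers whose schedules are $k$-ladders with
$$r_j\to\bar r_j\quad(j\le k+1),\qquad x_{j-1}/x_j\to0\quad(1\le j\le k),\qquad\ell(e_k)/M\to0.\tag{5.0.6}$$

We pass from $k$ to $k+1$ by applying $T_e$ repeatedly, with $e=e_{k+1}$. For $k=0$ we start from the base. For $k\ge1$, (5.0.5) gives $1<\bar\lambda_1(e)<\dots<\bar\lambda_k(e)<2$. So ladders far enough along the sequence satisfy $\lambda_k<2$, and satisfy (5.0.3) with $m=k$ and a small fixed $\kappa$. They also satisfy
$$(2-\lambda_k)x_k\ge\ell(e),\tag{5.0.7}$$
because after division by $M$ the left side tends to $2(e-e_k)$ and the right side to $e-e_k$. For the base, (5.0.7) holds because $\ell(e)<0$.

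Fix such a ladder and put $r=r_{k+1}$. Let $x^{(n)}$ be the $k$th height after $n$ repetitions of the computation in Step 2. Define
$$\ell_n(p)=\ell(e)+2^nM(p-e),\qquad\delta_n=\frac{\ell_n(r)-x^{(n)}}{2^nM}.$$
By (5.0.4) and (5.0.7), $2x^{(n)}-x^{(n+1)}\ge(2-\lambda_k)x_k\ge\ell(e)$. Hence $\delta_n$ is nondecreasing, with $\delta_0=0$. The sequence $\rho_0=r$, $\rho_{n+1}=r+\sqrt{(r-e)\delta_n}$ is therefore nondecreasing too.

By induction, after $n$ applications of $T_e$ the schedule has the heights from Step 2 on $(1,r]$, and it equals $\ell_n(\max\{p,\rho_n\})$ for $p>r$. Indeed, Step 2 and Lemma 2 give the minorants on the two sides of $r$, and they join by (C3) because $\delta_{n+1}\ge0$.

Since $\lambda_k<2$, we have $x^{(n)}=o(2^n)$. Thus $\delta_n\to r-e$ and $\rho_n\to2r-e$. For large $n$ we obtain a $(k+1)$-ladder with $r_{k+2}=\rho_n$, whose top height is of order $2^n$. As $n\to\infty$, all ratios of consecutive heights tend to zero, by this fact and (5.0.4). Also $\ell_n(e)/(2^nM)\to0$. Since $2\bar r_{k+1}-e=\bar r_{k+2}$, choosing $n$ large enough for each ladder in the sequence proves (5.0.6) for $k+1$.

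*Step 4: merging the ladder.* Take $K$-ladders from Step 3, with $K$ large, and let $e=e_{K-2}$. For $1\le j\le K-1$ put
$$\Lambda_j=\frac{r_{K+1}-e}{r_{K+1}-r_{j+1}},$$
and let $\bar\Lambda_j$ be its limit along the sequence. By (5.0.5),
$$\tfrac75<\bar\lambda_1(e)<\dots<\bar\lambda_{K-2}(e)=2<\bar\lambda_{K-1}(e).$$
Moreover $\bar\Lambda_{K-1}=\bar\lambda_K(e)<\bar\lambda_{K-1}(e)$, because $e_K-e=\frac32(e_{K-1}-e)$ and $w_K>\frac32w_{K-1}$. For $j\le K-2$ we have $\bar\Lambda_j\le\bar\Lambda_{K-2}$, and the latter tends to $4/3<7/5$ as $K\to\infty$.

For every large $K$ we can therefore fix a small $\kappa$ and a $K$-ladder with $r_{K+1}>2^K$ that satisfies (5.0.3) with $m=K-1$, together with
$$(1-\kappa)\lambda_j>\Lambda_j\qquad(1\le j\le K-1).\tag{5.0.8}$$

Apply $T_e$ repeatedly. All flats persist. If one of $r_2,\dots,r_K$ ever fails to be a contact point, the two adjacent flats merge permanently.

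Suppose some of these points remain contact points forever, and let $r_{j+1}$ be the largest of them. By (C2) and Step 2 with $m=j$, the height $x_j$ grows at every step by a factor of at least $(1-\kappa)\lambda_j$. From some step on, $(r_{j+1},r_{K+1}]$ is a flat. Its height is at least $x_j$, and by Lemma 1(ii) it grows by a factor of at most $\Lambda_j$. This contradicts (5.0.8). So after finitely many applications, $(1,r_{K+1}]$ is a flat. This completes the list of followers.

*Step 5: the leaders.* Take $c=-8$ and $\theta=6$ in (3.2.1). By (5.0.2), $Y_0(t)=4t$ on $[0,1]$ and $Y_0=11$ on $(1,3/2]$. By Step 4, $(3/2,R]$ is a flat, where $R=(r_{K+1}+8)/6>9/4$ for large $K$. Since $11>4/(2-3/2)$, Lemma 6 applies with $k=0$ and $\gamma=3/2$. It gives regime (B) with $p^*\ge r_{K+1}>2^K$. ■
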